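# Asymptotically exact space for high frequency moments of turnstile streams at slowly vanishing error

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed $k>2$, we determine to within a factor $1+o(1)$ the number of bits needed to estimate the frequency moment $F_k$ in one pass. The relative error $\epsilon$ and the failure probability $\delta$ are assumed to tend to zero more slowly than every inverse power of $n$. The stream may be arbitrarily long and may contain deletions. Its final vector, which may be signed, has at most $n$ nonzero entries and $\ell_1$ norm at most $m$, where $m\ge n^{1+\Omega(1)}$, and the domain size lies between $n$ and $2^{n^{o(1)}}$. The answer is $R\log_2(m/n^{1-1/k})$ bits, for an explicit function $R$ of $n,k,\epsilon,\delta$. The upper bound uses essentially one hash table, with buckets of unequal probabilities. The lower bound holds for all one-pass algorithms, linear or not.

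## 1 Introduction

Network monitors and database systems often have to summarize more updates than they can store. Frequency moments, which measure the skew of such data, are a basic test of how small a summary can be.

A stream is a sequence of integer updates $(i,v)$ over a domain of $N$ items, and $f_i$ is the sum of the updates to item $i$. We are promised that the final vector $f$ has at most $n$ nonzero entries and that $\|f\|_1\le m$. There is no promise on signs, on intermediate vectors, or on the length of the stream. Let $F_k=\sum_i|f_i|^k$, with $k>2$ fixed. An algorithm reads the stream once and returns $\hat F_k$ such that $\Pr\{|\hat F_k-F_k|\le\epsilon F_k\}\ge1-\delta$. Its space is the largest number of bits it holds between updates. We write $D=n^{1-2/k}$.

The problem goes back to Alon, Matias and Szegedy [1]. The lower bound $\Omega(D)$ of [4, 8] was matched up to poly-logarithmic factors by Indyk and Woodruff [17]. Bhuvanagiri, Ganguly, Kesh and Saha [5] simplified the algorithm and, for $\delta=1/3$, reduced the space to $O(k^2\epsilon^{-2-4/k}D\log^2m\,(\log m+\log n))$ bits. After further improvements, including [2, 12], the best bound is that of Ganguly and Woodruff [13], who use
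$$O\big(\epsilon^{-2}D\log(1/\delta)+\epsilon^{-4/k}D\log^{2/k}(1/\delta)\log n\big)$$
linear measurements. Extending [3, 19], they also prove a lower bound for linear sketches of the same form, with $\epsilon^{-2/k}$ in place of $\epsilon^{-4/k}$. Bit lower bounds containing the factor $\epsilon^{-2}$ appear in [19, 25]. A recent, simpler algorithm [24] uses $O(\epsilon^{-2}D\log^2n\log^2(1/\epsilon))$ bits. Without deletions, $O(D)$ bits suffice for $k>3$ and constant $\epsilon$ [6].

None of these results identifies a leading constant. The closest result of that kind concerns $k=2$: the optimal Johnson–Lindenstrauss dimension is $(4+o(1))\epsilon^{-2}\ln(1/\delta)$ as $\epsilon,\delta\to0$ [7].

In this paper, we obtain such a formula for every fixed $k>2$, measured in bits and valid for arbitrary algorithms. We let $n\to\infty$ and assume throughout that
$$\epsilon\to0,\qquad \delta\le\tfrac13,\qquad \epsilon\delta\ge n^{-o(1)},\qquad m\ge n^{1+\Omega(1)},\qquad n\le N\le2^{n^{o(1)}}.\tag{1.1}$$
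Define $z$ by $\Pr\{|G|>z\}=\delta$, where $G$ is standard Gaussian. Thus $z^2\sim2\ln(1/\delta)$ when $\delta\to0$. Put
$$A=(k-1)^{2-2/k}\Big(\frac z\epsilon\Big)^2D,\qquad B=2\Big(\frac z{2\epsilon}\Big)^{4/k}D\ln D,\qquad M=\frac m{n^{1-1/k}},$$
$$R=A+\int_A^\infty\frac{du}{1+(u/B)^{k/2}}.\tag{1.2}$$
We prove that, under (1.1),
$$(1+o(1))\,R\log_2M\ \text{ bits}$$
suffice, random seeds included (Theorem 5.2). They are also necessary whenever $\delta\to0$ or $B=o(A)$ (Theorem 6.1).

Let $c_k=(2\pi/k)/\sin(2\pi/k)\ge1$. Then $R\sim c_kB$ when $A=o(B)$, and $R\sim A$ when $B=o(A)$. Formula (1.2) describes the whole transition between these cases. For example, take $k=3$, the success probability $2/3$ of [5], and $\epsilon=o(\log^{-3/2}n)$. Under (1.1), the optimal space is then asymptotic to $2.358\ldots\cdot\epsilon^{-2}n^{1/3}\log_2(m/n^{2/3})$.

For fixed $k$, the quantity $R$ has the same order as the upper bound of [13]. Our algorithm improves on it by attaining the optimal constant, both in the number of counters and in their length. The lower bound shows that no other use of memory does better. It uses signed frequencies and very long streams. For constant $\delta$ with $B\ne o(A)$, our bounds match only up to a constant factor.

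Section 2 collects the tools we use. Section 3 describes the estimator, Section 4 analyzes it, and Section 5 reduces its randomness. Section 6 proves the lower bound, and Section 7 concludes.

## 2 Preliminaries

In this section, we recall three known results and construct a small auxiliary summary.

We write $\log$ for $\log_2$. The proofs fix a sufficiently small constant $\eta>0$, let $n\to\infty$, and finally let $\eta\to0$. Constants in $O_k(\cdot)$ depend only on $k$; other implicit constants may also depend on $\eta$. By passing to subsequences, we may assume that $\delta$ converges. Under (1.1), $R=D^{1+o(1)}$ and $\log M=\Theta(\log m)$. Moreover, $n^{-\Omega(1)}$ is negligible compared with every fixed power of $\epsilon\delta$.

**Theorem 2.1 ([1, 9]).** *For $N=n^{O(1)}$, a linear sketch with $O(t\log n)$ counters and a poly-logarithmic seed estimates every $f_i$ to within $(F_2/t)^{1/2}$, and $F_2$ to within a factor $1\pm t^{-1/2}$, with probability $1-n^{-2}$. The counters can be kept modulo $2m+1$.*

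**Theorem 2.2 (Yurinskii [26]; see [21, Chapter 10]).** *Let $\zeta_j$ be finitely many independent centered random vectors in $\mathbb R^d$. Let $t>0$ and $b=dt^{-3}\sum_j\mathsf E\|\zeta_j\|_2^3$. Their sum can be coupled with a centered Gaussian vector of the same covariance so that the two are more than $3t$ apart with probability $O(b(1+|\ln b|))$.*

**Theorem 2.3 (reverse Minkowski theorem [22]).** *There is $t=O(\log n)$ such that, if every sublattice of a lattice $\Gamma\subset\mathbb R^n$ has determinant at least $1$, then $\sum_{y\in\Gamma}e^{-\pi t^2\|y\|_2^2}\le3/2$.*

For the upper bound we may assume $N=O(n^3)$. Indeed, a pairwise independent hash into a domain of size $\Theta(n^3)$ costs $O(\log N)$ bits and is injective on the support of $f$ with probability $1-O(1/n)$.

**Lemma 2.1.** *Using $o(D\log m)$ bits, one can compute $\hat F_2$ and $X$ such that, with probability $1-O(1/n)$,*
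$$F_2\le\hat F_2\le(1+n^{-\Omega(1)})F_2,\qquad \|f\|_k/\ln^5n\le X\le\|f\|_k .$$

*Proof.* For $\hat F_2$, use Theorem 2.1 with $t=\sqrt D$ and rescale.

For $0\le j\le\log n$, let $f^{(j)}$ be a pairwise independent sample of the coordinates at rate $2^{-j}$. Put $\mu=\max_j2^{j/k}\|f^{(j)}\|_\infty$. For some $r$, there are $r$ items with $|f_i|^k\ge F_k/(r(1+\ln n))$. Take the largest $j$ with $2^j\le\max(1,r/20)$. By Chebyshev's inequality, one of these items is sampled with probability at least $0.95$, and then $\mu\ge\|f\|_k/\ln n$.

By Markov's inequality, with probability $1-o(1)$ we have $2^j\|f^{(j)}\|_p^p\le F_p\ln^2n$ for all $j$ and $p\in\{2,k\}$. In that case $\mu\le\|f\|_k\ln n$. Applying Theorem 2.1 to each sample, with $t=D/\ln^4n$, estimates $\mu$ to within
$$E=(\hat F_2/t)^{1/2}\ln n\le2\|f\|_k\ln^3n.$$
Add $E$ to the estimate, take the median of $O(\log n)$ repetitions, and divide by $5\ln^3n$. This uses $O(t\log^3n)=o(D)$ counters. □

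## 3 Estimator for $F_k$

In this section, we describe the algorithm and explain its parameters.

### 3.1 Data structure and algorithm

Besides the summary of Lemma 2.1, we keep a *main table* with parameter $D_*=D$ and a smaller *reserve table* with parameter $D_*=D/\ln n$. For either table, set
$$A_*=A\frac{D_*}D,\qquad B_*=\max\{(1+4\eta)B,\eta A\}\frac{D_*}D,\qquad u_l=(1+\eta)^l\max\{A_*,\eta B_*\},$$
$$h(u)=\min\big\{(u/B_*)^{k/2},\ \eta(u/B_*)^{k/2}+\ln n\big\}.$$
Note that $\eta B_*\le u_0\le B_*/\eta$. Let $\kappa=(k-2)/(4k^2)$, and let $L=O(\log n)$ be the first index with $u_L\ge n^{1-\kappa}$.

Each item is assigned one random level in $\{0,\dots,L\}$. The probability of a level at least $l$ is
$$P_0=1,\qquad P_l=\frac1{1+h(u_l)}\quad(1\le l\le L).$$
Let $p_l$ be the probability of level exactly $l$. Level $l<L$ has $\lceil p_lu_l\rceil$ counters, and level $L$ has $\lceil\sqrt D\rceil$ counters. The item is also assigned a uniform counter at its level and a uniform sign. An update $(i,v)$ adds $v$, multiplied by the sign of $i$, to that one counter. A given counter at level $l<L$ receives a given item with probability $q_l=p_l/\lceil p_lu_l\rceil\le1/u_l$.

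Let $C=2(k-1)/(k-2)$. The main counters are kept modulo $\lceil5M\ln^{C+5}n\rceil$, and the reserve counters modulo $2m+1$.

To answer a query, we return $0$ if $\hat F_2=0$. Otherwise we select the main table if $X\le M\ln^Cn$, and the reserve table if not. Let $Y_b$ be the residue of least absolute value in counter $b$. Put
$$V=\max\Big\{\hat F_2,\frac{D_*X^2}{\ln n}\Big\},\qquad \Lambda^2=\Big(\frac{2\epsilon}z\Big)^{4/k}\frac{B_*}{D_*}.$$
For $l<L$, define
$$s_l=\sqrt{V/u_l},\qquad \tau_l=\Lambda s_l,\qquad \sigma_l=\sqrt{q_l\hat F_2}\le s_l,$$
and put $\tau_L=\sigma_L=0$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that is $0$ for $|y|\le1$ and $1$ for $|y|\ge1+\eta$. Let $\chi_l(y)=\chi(y/\tau_l)$ for $l<L$, and let $\chi_L\equiv1$. With $J=\lceil k/(k-2)\rceil$, define
$$\varphi(y)=\sum_{l=0}^Lp_l\chi_l(y),\qquad g_l(y)=\frac{|y|^k\chi_l(y)}{\varphi(y)},\qquad \hat g_l=\sum_{j=0}^{J-1}\frac{(-\sigma_l^2/2)^j}{j!}\,g_l^{(2j)},$$
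where $\hat g_L$ means $g_L$. The estimate is
$$\hat F_k=\sum_{l=0}^L\ \sum_{b\text{ at level }l}\hat g_l(Y_b).\tag{3.1}$$

We now count the space. By summation by parts, a table has at most
$$u_0+\int_{u_0}^\infty\frac{du}{1+h(u)}+O(\sqrt D)$$
counters. Replacing $h(u)$ by $(u/B_*)^{k/2}$ changes this by at most $\int_0^\infty du/(\eta(u/B_*)^{k/2}+\ln n)=o(B_*)$.

If $\Pr\{\omega>w\}=1/(1+w)$ for $w\ge 0$, then $R=\mathsf E\max\{A,B\omega^{2/k}\}$ and $\mathsf E\,\omega^{2/k}=c_k$. Hence $R\ge\max\{A,B\}$, and $R$ is $O_k(1)$-Lipschitz in $(A,B)$. The table therefore has at most $(1+O_k(\eta))RD_*/D$ counters. A main counter takes $\log M+O(\log\log n)$ bits. Apart from the hash functions of the tables, the total space is at most
$$(1+O_k(\eta))\,R\log M.\tag{3.2}$$

### 3.2 Discussion

Levels with decreasing thresholds come from [17, 5], and assigning each item a random precision is the idea of [2]. The estimator uses inverse-probability weights, and the odds $h$ resemble those of Pareto sampling [23]. The derivatives in $\hat g_l$ remove the bias caused by noise, a purpose served by Taylor polynomials in [12].

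Informally, the constants arise as follows. We never identify an item, so a threshold only has to exceed the noise in about $D$ counters. This gives $\Lambda^2\approx2\ln D$.

Suppose that a fraction $a$ of $F_k$ is spread evenly over the support, where it acts as noise. If the remainder lies on one item, the variance is proportional to $a^{2/k}(1-a)^{2-2/k}$. This is largest at $a=1/k$, which gives $A$. If the remainder lies on many items, of which only a sample is detected, the variance is proportional to $a(1-a)$. This is largest at $a=1/2$, which gives $B$. Formula (1.2) is the cost of the cheapest distribution of precisions that handles both cases.

## 4 Analysis

In this section, items are hashed independently and counters are not reduced modulo anything. Section 5 removes both assumptions.

Fix values $\hat F_2,X$ satisfying Lemma 2.1, and consider the selected table. By homogeneity, assume $F_k=1$, and write $x_i=|f_i|$. For every set $I$ of items,
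$$\sum_{i\in I}x_i^2\le D_*\Big(\eta+\sum_{i\in I}x_i^k\Big)^{2/k}.\tag{4.1}$$
For the main table this is Hölder's inequality. If the reserve table is selected, then before normalization $\|f\|_k>M\ln^Cn$. Hölder's inequality then gives
$$F_2/\|f\|_k^2\le(m/\|f\|_k)^{(k-2)/(k-1)}\le D/\ln^2n,$$
which implies (4.1).

Put $\nu=(1+\eta)^{3k/2}(V/D_*)^{k/2}(2\epsilon/z)^2$. The definitions give
$$D^{1-o(1)}\le V\le F_2+o(D_*)\le2D_*,\qquad n^{-o(1)}\le\nu=O(\epsilon^2/z^2),\qquad \tau_0^k=\Theta(\nu),$$
$$\Lambda^2\ge2(1+4\eta)\ln D,\qquad \Lambda=n^{o(1)},\qquad \Lambda^{-2J}=O(\epsilon^2).$$
The last bound holds because $B_*\ge\eta A_*$, so that $\Lambda^2=\Omega(\epsilon^{-2+4/k})$.

### 4.1 Accurate retrieval of large frequencies

We first bound the weights and their derivatives. We then show that the counters behave like single frequencies with independent Gaussian errors. Let $H(x)=x^k/\varphi(x)$.

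**Lemma 4.1.** *Let $x>0$.*

*(a) We have $x^{2k}(1/\varphi(x)-1)\le\min\{\nu x^k,\ \eta\nu x^k+x^{2k}\ln n\}$. In particular, $H(x)\le x^k+\nu$.*

*(b) The levels with $\tau_l\le2x$ have total probability $O(\varphi(x))$. At these levels, for $y\in[x/2,2x]$ and $0\le j\le2J$,*
$$g_l^{(j)}(y)=O(H(x)/x^j),\qquad \hat g_l(y)=g_l(y)+O(H(x)/\Lambda^2),\qquad \hat g_l'(y)=O(H(x)/x).$$

*Proof.* (a) Let $l$ be the first level with $(1+\eta)\tau_l\le x$. Then $\varphi(x)\ge P_l$. If $l=0$, there is nothing to prove. Otherwise $u_l\le(1+\eta)^3\Lambda^2V/x^2$, and hence $(u_l/B_*)^{k/2}\le\nu/x^k$. Now use $1/\varphi(x)-1\le h(u_l)$.

(b) Let $l_0$ be the first level with $\tau_{l_0}\le2x$. On $[x/2,2x]$, we have $\chi_l=0$ for $l<l_0$, and $\chi_l=1$ for $l\ge\min\{L,l_0+O(1)\}$. The remaining levels have $\tau_l=\Theta(x)$.

Also $P_l/P_{l+1}=O(1)$, because $h(u_1)=O(1)$ and $h((1+\eta)u)\le(1+\eta)^{k/2}h(u)$. On this interval, therefore,
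$$\varphi=\Theta(P_{l_0}),\qquad \varphi^{(j)}=O(P_{l_0}/x^j),\qquad \chi_l^{(j)}=O(x^{-j}).$$
The product and quotient rules give the bound on $g_l^{(j)}$. The other two bounds follow from $\sigma_l\le2x/\Lambda$. □

Call an item at level $l$ *active* if $x_i>\eta\tau_l$, and call a counter active if it receives an active item. A *false alarm* is an inactive counter with $|Y_b|>\tau_l$, where $l$ is its level. Let $F^\circ$ be the contribution of the active counters to (3.1). If there is no false alarm, then $\hat F_k=F^\circ$.

Let $l(i)$ be the level of item $i$. Let $G_i$ be standard Gaussians, independent of each other and of the levels, and let $\bar G_i$ be $G_i$ clipped to $[-\eta\Lambda,\eta\Lambda]$. Define
$$T_i=\hat g_{l(i)}(x_i+\sigma_{l(i)}\bar G_i),\qquad \tilde F=\sum_iT_i .$$
The $T_i$ are independent, and $T_i=0$ whenever $\tau_{l(i)}>2x_i$.

**Lemma 4.2.** *The expected number of false alarms is $n^{-\Omega(1)}$. Moreover, under a suitable coupling, the following hold together with probability $1-o(\delta)$: there are at most $D^{1/4}$ active counters, each has $|Y_b|\le2$, and $|F^\circ-\tilde F|\le n^{-\Omega(1)}$.*

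*Proof.* We have $P_l=O((B_*/u_l)^{k/2})$. Hence $nP_L\le D^{1/8+o(1)}$. Except with probability $n^{-\Omega(1)}$, level $L$ receives at most $D^{1/4}/2$ nonzero items, all in distinct counters. These counters contribute exactly the corresponding $T_i$. No false alarm can occur at level $L$.

For $l<L$ we have $P_l\le n^{o(1)}s_l^k$. At most $t^{-k}$ items have $x_i\ge t$. Thus, for every $a>0$,
$$\mathsf E\,\#\{i:\ l(i)<L,\ x_i\ge as_{l(i)}\}\le n^{o(1)}a^{-k}.\tag{4.2}$$
Since $\eta\Lambda\ge1$ and $\delta\ge n^{-o(1)}$, there are only $n^{o(1)}$ active items below level $L$, with probability $1-o(\delta)$.

*Collisions and false alarms.* Put $\gamma=\kappa(k-2)/(6k)$. Call $i$ *large for level $l<L$* if $x_i\ge n^{-\gamma}s_l$. Active items are large for their levels. The expected number of large items in a given counter at level $l$ is at most
$$u_l^{-1}(n^{-\gamma}s_l)^{-k}=n^{k\gamma}u_l^{k/2-1}V^{-k/2}\le n^{-2k\gamma+o(1)},\tag{4.3}$$
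since $u_l<n^{1-\kappa}$. By (4.2) and (4.3), the expected number of pairs of large items sharing a counter is at most $n^{-k\gamma+o(1)}$.

Let $Z_b$ be the signed sum of the items in $b$ that are not large. Its variance is at most $s_l^2$, and its summands are bounded by $n^{-\gamma}s_l$. Bernstein's inequality gives
$$\Pr\{|Z_b|>(1-\eta)\tau_l\}\le2e^{-(1-o(1))(1-\eta)^2\Lambda^2/2}\le D^{-1-\eta}.$$
A false alarm requires either this event or two large items in $b$. There are $D^{1+o(1)}$ counters, so the first assertion follows.

*Gaussian approximation.* Condition on the set of active items and on their counters and signs. We may suppose that these items obey the counts above and occupy distinct counters. The other items remain independent, with uniform signs, each conditioned on being inactive.

An item $j$ that is not large for some level has $x_j<n^{-\gamma}$. Its unconditional probability of being active is at most $n^{o(1)}x_j^k+P_L=n^{-\Omega(1)}$. The conditional variance of $Z_b$ is therefore $(1+n^{-\Omega(1)})q_l\sum_jx_j^2$, where the sum is over the inactive items that are not large for level $l$.

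The omitted items contribute little to $q_lF_2$. The large ones contribute at most $u_l^{-1}(n^{-\gamma}s_l)^{2-k}\le n^{-2\gamma}s_l^2$, by (4.3). The others number at most $D^{1/4}\le u_l$, so they also contribute at most $n^{-2\gamma}s_l^2$. Hence
$$\mathsf{Var}[Z_b]=\sigma_l^2\pm n^{-\Omega(1)}s_l^2 .$$

Consider the vector $(Z_b/s_l)$, indexed by the $n^{o(1)}$ active counters below level $L$. It is a sum of independent centered vectors, each of norm at most $n^{-\gamma}$ and each with at most one nonzero coordinate. Its covariance is diagonal, and the sum of third moments is at most $n^{-\gamma+o(1)}$.

Apply Theorem 2.2 with $t=n^{-\gamma/4}$. Except with probability $n^{-\Omega(1)}$, the counter of each active item $i$ holds, up to sign,
$$x_i+\sigma_lG_i\pm n^{-\Omega(1)}s_l,\qquad\text{with }|G_i|\le\eta\Lambda.$$
Here the $G_i$ are independent standard Gaussians under each conditioning, as the definition of $\tilde F$ requires.

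This value and $x_i+\sigma_l\bar G_i$ both lie within $2\eta\tau_l$ of $x_i$. In particular, $|Y_b|\le2$. If $\tau_l>2x_i$, then $\hat g_l$ vanishes at both points. Otherwise both points lie in $[x_i/2,2x_i]$, and Lemma 4.1 shows that the two values of $\hat g_l$ differ by $n^{-\Omega(1)}$. Summing over $n^{o(1)}$ items completes the proof. □

### 4.2 Expectation and variance

**Lemma 4.3.** *For $x_i>0$,*
$$\mathsf E[T_i\mid l(i)=l]=g_l(x_i)+O(\epsilon^2H(x_i))\,\mathbf 1\{\tau_l\le2x_i\}.$$
*Consequently, $\mathsf E[T_i]=(1+O(\epsilon^2))x_i^k$.*

*Proof.* Write $x=x_i$. We may assume $l<L$ and $\tau_l\le2x$. Expand each $g_l^{(2j)}(x+\sigma_l\bar G_i)$ about $x$ through degree $2J-2j-1$. By Lemma 4.1(b), the remainders contribute $O(H(x)\Lambda^{-2J})$ to the expectation. Replacing the moments of $\bar G_i$ by those of $G_i$ costs $n^{-\Omega(1)}H(x)$.

Odd moments vanish, and $\mathsf E[G^{2a}]/(2a)!=1/(2^aa!)$. For $r<J$, the coefficient of $g_l^{(2r)}(x)$ is therefore
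$$(\sigma_l^2/2)^r\sum_{a+j=r}\frac{(-1)^j}{a!\,j!},$$
which is $1$ for $r=0$ and $0$ otherwise. The last assertion follows from Lemma 4.1(b) and $\sum_lp_lg_l(x)=x^k$. □

Call a nonzero item *heavy* if $x_i\ge2\tau_0$, and *light* otherwise. For a heavy item, $g_l(y)=y^k$ at every level, throughout the range of $x_i+\sigma_l\bar G_i$. Lemma 4.3 thus gives
$$\tilde F=1+O(\epsilon^2)+\sum_{\rm light}(T_i-\mathsf E[T_i])+\sum_{\rm heavy}(T_i-\mathsf E[T_i\mid l(i)]).\tag{4.4}$$
A light term is bounded by $O(H(x_i))=O(\nu)$. Given its level, a heavy term is a function of $G_i$. Its derivative is $(1\pm O_k(\eta))kx_i^{k-1}\sigma_l$ for $|G_i|<\eta\Lambda$, and is zero beyond that range. Since $\sigma_l^2\le V/A_*$, the quantity to bound is
$$\mathcal V=\sum_{\rm light}\mathsf{Var}[T_i]+\frac{k^2V}{A_*}\sum_{\rm heavy}x_i^{2k-2}.$$

**Lemma 4.4.** $\mathcal V\le(1+O_k(\eta^{2/k}))\,\epsilon^2/z^2$.

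*Proof.* For a light item, Lemma 4.1(b) gives
$$T_i=g_{l(i)}(x_i)+O\big(H(x_i)(1+|G_i|)/\Lambda\big)\mathbf 1\{\tau_{l(i)}\le2x_i\}.$$
The first term has variance at most $x_i^{2k}(1/\varphi(x_i)-1)\le\nu x_i^k$. The second has second moment $O(\nu x_i^k/\Lambda^2)$. Hence
$$\mathsf{Var}[T_i]\le x_i^{2k}(1/\varphi(x_i)-1)+o(\nu x_i^k).$$

Call a light item *tiny* if $x_i^k\le\eta\nu/\ln n$. Let $a_1,a_2,a_3$ be the sums of $x_i^k$ over the heavy items, the light items that are not tiny, and the tiny items, respectively. Then $a_1+a_2+a_3=1$. By Lemma 4.1(a), the light items contribute at most $\nu(a_2+2\eta+o(1))$ to $\mathcal V$.

The items that are not tiny contribute only $n^{o(1)}$ to $F_2$. Applying (4.1) to the tiny items gives
$$V/D_*\le(a_3+\eta)^{2/k}+o(1).$$
Also $\sum_{\rm heavy}x_i^{2k-2}\le a_1^{2-2/k}$. Substituting the definitions of $\nu$ and $A_*$, we obtain
$$\frac{z^2\mathcal V}{\epsilon^2}\le4a_2a_3+\frac{k^2a_1^{2-2/k}a_3^{2/k}}{(k-1)^{2-2/k}}+O_k(\eta^{2/k}).$$
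For fixed $a_3$, the sum of the first two terms is convex in $(a_1,a_2)$. It is therefore largest when $a_1=0$ or $a_2=0$. In the first case it is $4a_3(1-a_3)\le1$. In the second case its maximum is $1$, attained at $a_3=1/k$. □

**Theorem 4.1.** *Under (1.1), for sufficiently small $\eta$ and large $n$,*
$$\Pr\{|\tilde F-1|>(1+\eta^{1/k})\epsilon\}\le(1-\eta)\delta.$$

*Proof.* Let $\Delta$ be the total of the two sums in (4.4).

Suppose first that $\delta\to0$, and put $t=z^2/\epsilon$. For a light term we have $t\nu=o(1)$, so its logarithmic moment generating function at $\pm t$ is at most $(1+o(1))t^2\mathsf{Var}[T_i]/2$. For a heavy term, condition on its level and use the Gaussian concentration inequality for Lipschitz functions. With Lemma 4.4, this gives
$$\ln\mathsf E[e^{\pm t\Delta}]\le(1+O_k(\eta^{2/k}))z^2/2.$$
By Markov's inequality, the probability in the theorem is at most $2e^{-(1+\eta^{1/k})z^2/2}=o(\delta)$.

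Suppose next that $\delta$ has a positive limit. Replace each heavy term by $kx_i^{k-1}\sigma_{l(i)}G_i$. By the Gaussian Poincaré inequality, the total change is centered and has variance $O_k(\eta^2)\epsilon^2$. It exceeds $\sqrt\eta\,\epsilon$ with probability $O_k(\eta)$.

The light terms are $O(\epsilon^2)$, and so is their total variance. By Theorem 2.2, their sum is within $o(\epsilon)$ of a centered Gaussian of the same variance, with probability $1-o(1)$. Given the levels of the heavy items, what remains is a centered Gaussian of variance at most $\mathcal V$. The probability in the theorem is thus at most
$$\Pr\Big\{|G|>z\,\frac{1+\eta^{1/k}-2\sqrt\eta}{1+O_k(\eta^{2/k})}\Big\}+O_k(\eta).$$
Since $k>2$, this is at most $\delta-c\eta^{1/k}$ for small $\eta$, where $c>0$ depends only on $\lim\delta$. □

## 5 Reducing randomness with a PRG

As in [16, 17, 5], we use Nisan's generator. Applying it to the whole table would make the seed longer than the table. We apply it only to small sets of counters.

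**Theorem 5.1 ([20]).** *For $S_0\ge\log N$, there is a generator with seed length $O(S_0\log N)$ that produces $N$ blocks of at most $S_0$ bits and has the following property. For every program with $2^{S_0}$ states that reads the blocks once, in order, the acceptance probability differs by at most $2^{-S_0}$ from that under uniform blocks. Each block is computable from the seed in space $O(S_0)$.*

Let block $i$ determine the counter and sign of item $i$. Blocks of $O(\log n)$ bits reproduce the joint distribution of Section 3 to within total variation $n^{-3}$. We use independent seeds for the two tables and for the auxiliary summary.

Fix $f,\hat F_2,X$ as in Section 4. For each set $\mathcal A$ of at most $D^{1/4}$ counters, let $E_{\mathcal A}$ be the event that

- $\mathcal A$ is exactly the set of active counters,
- $|Y_b|\le2\|f\|_k$ for all $b\in\mathcal A$, and
- $|F^\circ-F_k|\le(1+2\eta^{1/k})\epsilon F_k$.

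Here $Y_b$ is the unreduced value. These events are disjoint. Let $E'_b$ be the event that $b$ is a false alarm. With independent blocks, Lemma 4.2 and Theorem 4.1 give
$$\sum_{\mathcal A}\Pr\{E_{\mathcal A}\}-\sum_b\Pr\{E'_b\}\ge1-(1-\eta)\delta-o(\delta).\tag{5.1}$$

A program that knows $f$ can decide any one of these events by reading the blocks in order. It keeps only the counters named in the event, one activity flag for each, and one flag for activity elsewhere. This takes $O(D^{1/4}\log m)$ bits. There are $2^{O(D^{1/4}\log n)}$ events in all.

Taking $S_0$ to be a large multiple of $D^{1/4}\log m$ therefore preserves (5.1) up to $1/n$. The seed has $O(D^{1/4}\log m\log n)=o(R\log M)$ bits.

If some $E_{\mathcal A}$ holds and there is no false alarm, then every counter has absolute value at most $2\|f\|_k$. When the main table is selected, $\|f\|_k\le M\ln^{C+5}n$, so its counters are recovered from their residues. The reserve counters are always recovered. Thus $\hat F_k=F^\circ$.

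The failure probabilities in Section 2 are $o(\delta)$. Finally, run the algorithm with accuracy $\epsilon/(1+2\eta^{1/k})$, which multiplies $R$ by at most $(1+2\eta^{1/k})^2$. Letting $\eta\to0$ slowly in (3.2) proves the upper bound.

**Theorem 5.2.** *Fix $k>2$ and assume (1.1). There is a one-pass algorithm satisfying $\Pr\{|\hat F_k-F_k|\le\epsilon F_k\}\ge1-\delta$ that uses at most $(1+o(1))R\log_2M$ bits, including its random seeds.* □

## 6 Lower bound

In this section, we show that Theorem 5.2 is optimal when $\delta\to0$ or $B=o(A)$. Letters introduced in Sections 3–5 are reused.

Consider a correct algorithm with $S\le R\log M$ bits. It may toss coins and read a random string that is not charged to its space. We use only $n$ items, and call $f\in\mathbb Z^n$ *admissible* if $\|f\|_1\le m$. We write $\mathrm{TV}$ for total variation distance.

### 6.1 From algorithms to matrices

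The first lemma follows the reductions to linear sketches in [11, 18, 15]. We include a proof because we cannot afford to lose a constant factor in $S$.

**Lemma 6.1.** *Let $K=4n2^S$. There is a random lattice $\mathcal L\subseteq\mathbb Z^n$ of index less than $K$, with an accompanying decoder, such that for every admissible $f$ the decoder estimates $F_k$ from $f+\mathcal L$ to relative error $\epsilon$ with probability at least $1-\delta-3/n$.*

*Proof.* Choose $Q$ with $(Q+2K)^n\le2Q^n$, and let $T$ be large. Give the algorithm $T$ independent uniform vectors $x_1,\dots,x_T\in\{1,\dots,Q\}^n$, followed by $f-x$, where $x=\sum_tx_t$.

The *transcript* consists of the random string and the memory states after each of the first $T$ vectors. Its law does not depend on $f$. Given the transcript, the $x_t$ are independent. By Bayes' rule their laws satisfy $\mu_t\le Q^{-n}/p_t$, where $p_t$ is the probability of the $t$th state given the earlier transcript.

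Call $t$ *dense* if $p_t\ge4/K$. Each $t$ fails to be dense with probability at most $1/n$. Except with probability $2/n$, at least half of the indices are dense. In the exceptional case we take $\mathcal L=\mathbb Z^n$.

Let $\mathcal B$ be the set of integer vectors of $\ell_1$ norm at most $2K$, and put
$$\mathcal G_t=\Big\{v\in\mathcal B:\ \sum_y\min\{\mu_t(y),\mu_t(y+v)\}\ge1/K\Big\}.$$
For dense $t$, this symmetric set generates a lattice of index less than $K$. Otherwise, breadth-first search in the quotient group finds $v_1,\dots,v_K$ in distinct cosets, each of $\ell_1$ norm at most $K$. Their differences lie in $\mathcal B\setminus\mathcal G_t$, which gives the contradiction
$$\frac K2<K-\frac1K\binom K2\le\sum_y\max_j\mu_t(y-v_j)\le(Q+2K)^n\frac{K}{4Q^n}\le\frac K2.$$

Some set $\mathcal G$ equals $\mathcal G_t$ for at least $T/2^{|\mathcal B|+1}$ dense indices. Let $\mathcal L$ be the lattice it generates. Fix $v\in\mathcal G$. For each of these indices, $x_t$ can be generated so that, with probability $1/K$, it equals $x'_t+\beta_tv$, where $\beta_t$ is a fair bit independent of $x'_t$. Thus $x$ contains a binomial multiple of $v$ whose number of trials tends to infinity in probability as $T\to\infty$. Hence $\mathrm{TV}(x,x+v)\to0$, uniformly over these transcripts.

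Every vector of $\mathcal L$ with $\ell_1$ norm at most $2m$ is a sum of elements of $\mathcal G$. The number of summands is bounded independently of $T$, as there are finitely many possible sets and vectors. For large $T$, shifting $x$ by any such vector therefore changes its law by at most $1/n$.

The decoder picks an admissible $f'\in f+\mathcal L$, samples $x$ given the transcript, and completes the run with $f'-x$. □

Gaussian smoothing of lattices was used in [14] to transfer lower bounds from real sketches to integer sketches. We use Theorem 2.3 to keep the loss in scale poly-logarithmic.

**Lemma 6.2.** *Let $\mathcal L$ be as above, let $\sigma>0$, and put $\rho=(\ln n)^2/\sigma$. There is a $d\times n$ matrix $U$ of rank $d\ge0$ with the following properties.*

*(a) We have $\det(UU^{\mathsf T})\le\rho^{2d}$, and every nonzero $d\times d$ minor of $U$ has absolute value at least $1/K$.*

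*(b) There is a randomized map that, for every $y_0$ and $y\sim\mathcal N(y_0,\sigma^2I)$, turns $Uy$ into a coset whose law is within $1/n$ of that of $\mathrm{round}(y)+\mathcal L$.*

*Proof.* The dual lattice $\mathcal L^*$ contains $\mathbb Z^n$ and has determinant at least $1/K$. Choose a sublattice $\Gamma$ of $\mathcal L^*$ minimizing $\det\Gamma/\rho^{\operatorname{rank}\Gamma}$, where $\det\{0\}=1$. Let the rows of $U$ be a basis of $\Gamma$.

Comparison with $\{0\}$ gives the first bound in (a). For the second, append to $U$ the unit vectors of the columns outside the minor. This gives $n$ independent vectors of $\mathcal L^*$ whose determinant equals the minor up to sign.

Let $E$ be the span of $\Gamma$. By minimality, $\Gamma=\mathcal L^*\cap E$. The projection $\Gamma'$ of $\mathcal L^*$ onto $E^\perp$ is the dual of $\mathcal L\cap E^\perp$. A sublattice of $\Gamma'$ of rank $r$ and determinant $a$ lifts to a sublattice of $\mathcal L^*$ of rank $d+r$ and determinant $a\det\Gamma$. Hence $a\ge\rho^r$.

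Apply Theorem 2.3 to $\Gamma'/\rho$, and raise each term with $y\neq0$ to the power $2\pi\sigma^2\rho^2/t^2=\Omega(\ln^2n)$. We obtain
$$\sum_{v\in\Gamma'\setminus\{0\}}e^{-2\pi^2\sigma^2\|v\|_2^2}\le1/n.$$
These terms are the absolute values of the nonconstant Fourier coefficients of the $E^\perp$ component of $y$, taken modulo $\mathcal L\cap E^\perp$. That component is therefore within $1/n$ of uniform. It is independent of the $E$ component, which $Uy$ determines. So we can simulate $y+\mathcal L$. Since rounding commutes with integer translations, (b) follows. □

We now choose the inputs. As in [3, 19, 13], they consist of noise and spikes. Those papers use Gaussian noise for their dimension bounds. That would lose a constant here, so we use noise close to $\pm1$.

Fix a symmetric random variable $\xi$, supported on a bounded interval on which its density is bounded below, and a constant $\varsigma>0$, such that
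$$\mathsf E|\xi+\varsigma G|^k=1,\qquad v:=\mathsf E[\xi^2]\in[1-\eta,1].$$
To obtain these, concentrate $\xi$ near $\pm1$, take $\varsigma$ small, and rescale. Let $Z\in\mathbb R^n$ have independent coordinates $\xi_j+\varsigma G_j$. The input is
$$f=\mathrm{round}(s(Z+y)),\qquad s=m/(4n),$$
where $y$ is independent of $Z$ and has $n^{o(1)}$ nonzero entries, each of size $n^{1/k\pm o(1)}$.

By Chebyshev's inequality and the Gaussian tail bound, except with probability $n^{-\Omega(1)}$ we have $\|Z\|_k^k=n\pm n^{3/4}$ and $\|Z\|_\infty\le\ln n$. Then $f$ is admissible, and $F_k=(1\pm n^{-\Omega(1)})s^k(n+\|y\|_k^k)$. Lemmas 6.1 and 6.2, with $\sigma=s\varsigma$, give a random matrix $U$ whose law does not depend on $y$, with the following property.

> $(*)$ From $U(Z+y)$ one can estimate $n+\|y\|_k^k$ to relative error $(1+o(1))\epsilon$, with failure probability at most $(1+o(1))\delta$, averaged over $U$.

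Here $\rho=m^{-\Omega(1)}$. By Cauchy–Binet, Lemma 6.2(a) implies $1/K\le\rho^d$. Hence $d=O(R)$.

Next we measure how well $U$ sees each coordinate, using a regularized form of the leverage score reweighting in [10]. Put
$$\alpha=\frac{R\ln n}n=n^{-2/k+o(1)},\qquad \lambda=\Big(\frac{\epsilon\delta}{\ln n}\Big)^{10}=n^{-o(1)}.$$
For $w\in(0,1]^n$, let $W=\operatorname{diag}(w)$ and $\Sigma=U(\lambda I+W)U^{\mathsf T}$. Let $\ell_j=U_j^{\mathsf T}\Sigma^{-1}U_j$, where $U_j$ is column $j$. Call $j$ *regular* if $w_j=1$.

**Lemma 6.3.** *For every outcome $U$, there is $w$ such that $w_j\ell_j\le\alpha$ for all $j$, all but $O(n/\ln n)$ coordinates are regular, and*
$$S+O(\log n)\ge(1-o(1))\log M\sum_{j\ \rm regular}\ell_j .$$

*Proof.* Minimize $\ln\det\Sigma-\alpha\sum_j\ln w_j$ over $(0,1]^n$. The minimum is attained because $\lambda>0$. The derivative in $w_j$ is $\ell_j-\alpha/w_j$. Hence $w_j\ell_j\le\alpha$, with equality unless $j$ is regular. Since $\sum_j(\lambda+w_j)\ell_j=d$, at most $d/\alpha=O(n/\ln n)$ coordinates are not regular.

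Let $r=\sum_{j\ \rm regular}\ell_j$. By Cauchy–Binet, the numbers
$$\det(U_I)^2\prod_{j\in I}(\lambda+w_j)\big/\det\Sigma$$
form a probability distribution on sets $I$ of $d$ columns. Differentiating in $w_j$ shows that $\Pr\{j\in I\}=(\lambda+w_j)\ell_j$. In particular, every $\ell_j\le1/\lambda$. Also, some $I$ with $\det U_I\ne0$ contains $r'\ge r$ regular columns.

Apply Hadamard's inequality to $\Sigma^{-1/2}U_I$. Since $\Sigma\preceq2UU^{\mathsf T}$ and $2\rho^2\le\lambda$,
$$K^{-2}\le\det(U_I)^2\le\det\Sigma\prod_{j\in I}\ell_j\le(2\rho^2/\lambda)^{d-r'}(2\rho^2\alpha)^{r'}\le(2\rho^2\alpha)^r .$$
Finally, $(2\rho^2\alpha)^{-1/2}=Mn^{-o(1)}$. Taking logarithms proves the lemma. □

### 6.2 Detecting a spike

We show that a spike at a regular coordinate is hardly easier to detect than it would be in Gaussian noise of variance $v$.

**Lemma 6.4.** *Fix $U$ and $t>0$, and let $\Psi(x)=\Pr\{G^2>x\}$.*

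*(a) For every regular $i$,*
$$1-\mathrm{TV}(U(Z+te_i),UZ)\ge\Psi\big(t^2\ell_i/(4v)\big)-o(\delta).$$

*(b) Suppose $t\le n^{1/k}$. Let $I$ be uniform in a set $\mathcal H$ of $\Omega(n)$ regular coordinates, each satisfying $t^2\ell_i\le2v(1-3\eta)\ln D$. Then*
$$\mathrm{TV}(U(Z+te_I),UZ)=O(\sqrt{\lambda\ln n}).$$

*Proof.* We may assume $t^2\ell_i\le4\ln n$. This holds in (b), and if it fails in (a), then the value of $\Psi$ is $o(\delta)$.

We first replace the spike by a small change in the law of the noise. Put $c=U^{\mathsf T}\Sigma^{-1}U_i$ and $b=b^{(i)}=tWc$. Then
$$\sum_j(\lambda+w_j)c_j^2=\ell_i,\qquad c_j^2\le\ell_i\ell_j,\qquad tU_i=Ub+\lambda tUc.$$
Consequently,
$$\|b\|_2^2\le t^2\ell_i,\qquad \|b\|_\infty^2\le\alpha t^2\ell_i,\qquad \sum_jb_j^2\ell_j\le\alpha t^2\ell_i,\qquad \|\lambda tc\|_2^2\le\lambda t^2\ell_i.\tag{6.1}$$
In particular, $\|b\|_\infty=n^{-\Omega(1)}$.

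Let $Z'$ have the law of $Z$ reweighted by
$$\mathcal D_i=\prod_j(1+b_j\xi_j/v).$$
Its bounded components $\xi'_j$ are independent, with means $b_j$. The distribution functions of $\xi_j$ and $\xi'_j$ differ by $O(|b_j|)$. Since the density of $\xi$ is bounded below, the quantile coupling gives $|\xi'_j-\xi_j|=O(|b_j|)$.

Use the norm $\|x\|_*^2=x^{\mathsf T}(UU^{\mathsf T})^{-1}x$. It satisfies $\|U_j\|_*^2\le2\ell_j$ and $\|Uc\|_*\le\|c\|_2$. By independence and (6.1),
$$\mathsf E\|U(\xi'-\xi)-tU_i\|_*^2=\mathsf E\|U(\xi'-\xi-b)-\lambda tUc\|_*^2=O((\alpha+\lambda)\ln n).$$
Two Gaussians of covariance $\varsigma^2UU^{\mathsf T}$ whose means differ by $x$ are at total variation distance at most $\|x\|_*/\varsigma$. As $\alpha\le\lambda$, we conclude that
$$\mathrm{TV}(U(Z+te_i),UZ')=O(\sqrt{\lambda\ln n})=o(\delta).\tag{6.2}$$

(a) Put $\beta^2=\|b\|_2^2/v$. The variable $\ln\mathcal D_i$ is a sum of independent terms. Its mean is $-\beta^2/2$ and its variance is $\beta^2$, both up to $O(\sum_j|b_j|^3)=n^{-\Omega(1)}$. The same quantity bounds the sum of the third absolute central moments. The function $\min\{1,e^x\}$ is bounded and Lipschitz, so Theorem 2.2 gives
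$$1-\mathrm{TV}(Z',Z)=\mathsf E\min\{1,\mathcal D_i\}=\mathsf E\min\{1,e^{\beta G-\beta^2/2}\}\pm n^{-\Omega(1)}.$$
The last expectation equals $\Psi(\beta^2/4)$. Now use (6.1) and (6.2).

(b) We use a truncated version of the second moment argument in [3]. A Taylor expansion of each factor gives
$$\mathsf E[\mathcal D_i^{1+\eta}]\le\exp\Big((1+o(1))\frac{\eta(1+\eta)\|b\|_2^2}{2v}\Big)\le D^{\eta(1+\eta)(1-3\eta)+o(1)}.$$
Hence $\bar{\mathcal D}_i=\mathcal D_i\mathbf 1\{\mathcal D_i\le D^{1-\eta}\}$ has expectation at least $1-D^{-\eta^2}$. Also,
$$\mathsf E[\bar{\mathcal D}_i\bar{\mathcal D}_{i'}]\le\min\big\{D^{1-\eta},\ \exp(\langle b^{(i)},b^{(i')}\rangle/v)\big\}.$$

For regular $i'$, the vector $b^{(i')}$ is a column of $tWU^{\mathsf T}\Sigma^{-1}UW^{1/2}$, a matrix of operator norm at most $t$. Therefore
$$\sum_{i'\in\mathcal H}\langle b^{(i)},b^{(i')}\rangle^2\le t^2\|b^{(i)}\|_2^2=O(n^{2/k}\ln n).$$
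The inner product thus exceeds $D^{-\eta/4}$ for only an $O(D^{\eta/2-1}\ln n)$ fraction of the pairs.

It follows that the average of $\bar{\mathcal D}_i$ over $\mathcal H$ has second moment at most $1+n^{-\Omega(1)}$ and mean at least $1-n^{-\Omega(1)}$. The average of $\mathcal D_i$ is therefore within $n^{-\Omega(1)}$ of $1$ in $L^1$. Together with (6.2), this proves (b). □

### 6.3 Two families of inputs

One large spike accounts for $A$, and many smaller spikes account for $B$.

**Lemma 6.5.**
$$\mathsf E_U\Big[\frac1n\sum_{i\ \rm regular}\Psi\Big(\frac{(1+\eta)^2z^2n\ell_i}{vA}\Big)\Big]\le(1+o(1))\delta .$$

*Proof.* Put
$$t_0=((k-1)n)^{1/k},\qquad t=\frac{2(1+\eta)\epsilon t_0}{k-1},\qquad Q=\lceil\epsilon^{-1/2}\rceil.$$
Let $y=(t_0+jt)e_i$, with $i$ uniform among the $n$ coordinates and $j$ uniform in $\{1,\dots,Q\}$. Consecutive values of $n+\|y\|_k^k$ have ratio $1+(2+o(1))(1+\eta)\epsilon$. By $(*)$, we can recover $j$ with error probability at most $(1+o(1))\delta$.

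Fix $U$ and $i$, and let $\mu_j$ be the density of the observation given $j$. We have $\max_j\mu_j\le\mu_1+\sum_{j<Q}(\mu_{j+1}-\mu_j)^+$. By translation invariance, every rule for recovering $j$ therefore errs with probability at least
$$(1-1/Q)\big(1-\mathrm{TV}(U(Z+te_i),UZ)\big).$$
Apply Lemma 6.4(a), note that $t^2/4=(1+\eta)^2z^2n/A$, and average over $i$ and $U$. □

**Lemma 6.6.** *Suppose $\delta\to0$. Fix $x>0$, and put $p=1/(1+(1+\eta)^3x^{k/2})$. With probability $1-o(1)$ over $U$, at least $(p-o(1))n$ regular coordinates satisfy $n\ell_i>v(1-3\eta)xB$.*

*Proof.* Define $t$ by $t^2=2n\ln D/(xB)$, and put
$$T=\lceil n/t^k\rceil\sim\frac{x^{k/2}z^2}{4\epsilon^2},\qquad \Delta=\lceil4(1+\eta)\epsilon T\rceil.$$
Let $y$ be a sum of either $T$ or $T+\Delta$ spikes of height $t$, at independent uniform positions. The positions are distinct except with probability $n^{-1+o(1)}$. The two values of $n+\|y\|_k^k$ then have ratio $1+(2+o(1))(1+\eta)\epsilon$. By $(*)$, the two cases can be distinguished with error $O(\delta)$, averaged over $U$.

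Call $U$ *bad* if there is a set $\mathcal H$ of $\lceil(1-p)n\rceil$ regular coordinates with $n\ell_i\le v(1-3\eta)xB$. It suffices to show that $U$ is bad with probability $o(1)$.

For bad $U$, use Lemma 6.4(b) to remove the spikes in $\mathcal H$ one at a time. Adding an independent vector does not increase total variation, so the total cost is $O(T\sqrt{\lambda\ln n})=o(\delta)$. The resulting observation depends on the case only through the number of spikes outside $\mathcal H$. That number is binomial, with $T$ or $T+\Delta$ trials and success probability $p+O(1/n)$.

We have $\Delta/\sqrt T=\Theta(z)\to\infty$ and $\Delta/T\to0$. By Stirling's formula, each integer within $\sqrt T$ of $p(T+\Delta/2)$ has probability at least
$$\Omega(T^{-1/2})\exp\Big(-(1+o(1))\frac{\Delta^2p}{8T(1-p)}\Big)$$
under both binomial laws. Summing over these integers shows that, for bad $U$, every test has average error at least
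$$\exp\Big(-(1+o(1))\frac{z^2}{2(1+\eta)}\Big)=\delta^{1/(1+\eta)+o(1)}.$$
Since the error averaged over $U$ is $O(\delta)$, the matrix $U$ is bad with probability $o(1)$. □

**Theorem 6.1.** *Fix $k>2$ and assume (1.1). Consider a one-pass algorithm satisfying $\Pr\{|\hat F_k-F_k|\le\epsilon F_k\}\ge1-\delta$ on all streams, of any length, whose final signed vector has at most $n$ nonzero entries and $\ell_1$ norm at most $m$. If $\delta\to0$ or $B=o(A)$, it uses at least $(1-o(1))R\log_2M$ bits. In all cases, it uses $\Omega(R\log_2M)$ bits.*

*Proof.* We may assume $S\le R\log M$. By Lemma 6.3, the first assertion follows if we find one outcome $U$ for which
$$r:=\sum_{i\ \rm regular}\ell_i\ge(1-\theta)R,$$
where $\theta\to0$ as $\eta\to0$.

Suppose $B=o(A)$, so that $R\sim A$. Choose $U$ for which the average in Lemma 6.5 is at most $(1+o(1))\delta$. The function $\Psi$ is convex and decreasing, and all but $o(n)$ coordinates are regular. Jensen's inequality gives
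$$\Psi\Big((1+o(1))\frac{(1+\eta)^2z^2r}{vA}\Big)\le(1+o(1))\Psi(z^2).$$
Hence $r\ge(1-O_k(\eta))A$.

Suppose now that $\delta\to0$. Let $\Phi(u)$ be the number of regular $i$ with $n\ell_i>u$, divided by $n$. Then $r=\int_0^\infty\Phi(u)\,du$. Since $\delta=o(\Psi(z^2/(1+\eta)))$, Lemma 6.5 and Markov's inequality give
$$\Phi\big(vA/(1+\eta)^3\big)=1-o(1)$$
with probability $1-o(1)$.

Apply Lemma 6.6 to each of the finitely many powers $x$ of $1+\eta$ in $[\eta,2/\eta]$. Some outcome $U$ satisfies all these conclusions at once. As $\Phi$ is nonincreasing, there is $a=1-O_k(\eta)$ such that
$$\Phi(au)\ge a\quad(0\le u\le A),\qquad \Phi(au)\ge\frac a{1+(u/B)^{k/2}}\quad(\eta B\le u\le B/\eta).$$
The omitted ranges contribute $O_k(\eta+\eta^{k/2-1})B$ to (1.2), and $B\le R$. Integration gives
$$r\ge\big(1-O_k(\eta+\eta^{k/2-1})\big)R.$$

Finally, suppose that $S=o(R\log M)$ along a subsequence on which $\delta$ is bounded away from zero. The median of a sufficiently slowly growing number of copies still uses $o(R\log M)$ bits. Its failure probability is at most some $\delta'\to0$ that satisfies (1.1). Since $R$ increases as $\delta$ decreases, this contradicts the case already proved. □

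## 7 Conclusions

For fixed $k>2$, under (1.1) and with $\delta\to0$, estimating $F_k$ over unrestricted turnstile streams takes $(1+o(1))R\log_2(m/n^{1-1/k})$ bits. The same holds for constant $\delta$ when $B=o(A)$. One hash table with unequal bucket probabilities accounts for all but a vanishing fraction of this space.

We have not determined the leading constant for fixed $\epsilon$, for polynomially small $\epsilon$ or $\delta$, or for constant $\delta$ with $B\ne o(A)$. We also do not know whether the same constant is necessary for nonnegative frequencies or for streams of polynomial length.
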